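# ITERATIVE REFINEMENT WITH A KRYLOV BASIS STORED IN ONE BYTE PER ENTRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In five-precision GMRES-based iterative refinement (GMRES-IR5), one precision $u_g$ serves both for the arithmetic of GMRES and for the storage of its Krylov basis. Convergence is guaranteed only when $u_g$ times the condition number of the preconditioned matrix is small, so memory saved on the basis is paid for in robustness. We ask whether this tradeoff is unavoidable and show that it is not. We replace GMRES by a variant of the full orthogonalization method that treats the rounded basis vectors as exact. It keeps its arithmetic in precision $u_g$ and needs three matrix–vector products per step, one of them with the transpose. For a numerically nonsingular matrix of order $n$, we prove that it attains, without restarting, a backward error that depends on $u_g$ and on the accuracy of the products but not on the precision of the basis. With stochastic rounding, eight bits per basis entry suffice, with probability at least $1-3e^{-n}$ per solve. The resulting refinement algorithm has a convergence condition of the same form as that of GMRES-IR5, in which the basis precision does not appear. Under this condition, if at most $m$ singular values of the original matrix are smaller than six times the norm of the factorization error, an inner solve with tolerance $\tau$ takes $O((m+1)\log(1/\tau))$ steps. When $m$ and the norm of the preconditioned matrix are bounded, $\tau$ is small, and the steps are few compared with $n$, the storage for the basis is optimal up to a constant factor among solvers that return a combination of stored vectors.

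**Key words.** iterative refinement, GMRES, full orthogonalization method, mixed precision, compressed basis, stochastic rounding, rounding error analysis, backward error

**AMS subject classifications.** 65G50, 65F10, 65F08, 65F05

## 1. Introduction.

An LU factorization computed in low precision can deliver an accurate solution of an ill-conditioned system $Ax=b$ when it preconditions a Krylov solver inside iterative refinement [8]. Algorithm 1.1 describes this approach and gives the precision of each operation.

---
**Algorithm 1.1** Krylov-based iterative refinement

**Input:** a nonsingular $n\times n$ matrix $A$ and a vector $b$.

1. Compute LU factors $\widehat L,\widehat U$ of $A$ in precision $u_f$. Write $M=\widehat L\widehat U$ and $\widetilde A=M^{-1}A$.
2. Choose $x_0$.
3. **for** $i=0,1,\dots$ **do**
4. &emsp; Compute $r_i=b-Ax_i$ in precision $u_r$ and $s_i=M^{-1}r_i$ in precision $u_p$.
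5. &emsp; Solve $\widetilde Ad_i=s_i$ by a Krylov method, with the products in precision $u_p$, the other operations in precision $u_g$, and the basis stored in precision $u_b$.
6. &emsp; Set $x_{i+1}=x_i+d_i$, rounded to precision $u$.
7. **end for**

---

The GMRES-IR5 algorithm of Amestoy et al. [4] uses MGS-GMRES on line 5, with $u_b=u_g$. Their condition for the forward error to converge is [4, Eq. (3.19)]

$$
\big(u_g+u_p\kappa(A)\big)\,\kappa(\widetilde A)\ll1 . \tag{1.1}
$$

They present $u_g$ as a way to trade robustness against cost, in particular against the memory taken by the basis. The price is high. With a bfloat16 factorization and fp64 products, lowering $u_g$ from fp64 to bfloat16 reduces their bound on $\kappa(A)$ from $8\times10^6$ to $4\times10^3$. In their experiments it reduces the range of reliable convergence from $10^{15}$ to $10^5$.

The parameter $u_g$ has two roles, however, and only one of them costs memory. This suggests the following question. *Must the number of bits stored per basis entry grow with the condition number?*

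For GMRES, rounding the basis perturbs the matrix by an amount of order $u_b\|\widetilde A\|$, as we recall in section 2. This applies to compressed basis GMRES [2], which separates storage from arithmetic and relies on restarts to recover accuracy. Later error analyses of preconditioned and flexible GMRES [5], [6], [7] refine the role of the preconditioner, but the precision of the basis remains in their bounds. Agullo et al. [1] compress the preconditioned vectors of flexible GMRES [16] without losing accuracy, while keeping a second, orthonormal basis in the working precision. Convergence bounds for flexible GMRES [11] also rest on that second basis.

The idea closest to ours comes from quantum chemistry. There the expansion vectors of Davidson's eigenvalue method are compressed, and the compressed vectors define the search space [10], [17]. We borrow this principle. We know of no earlier result for linear systems that combines a single low precision basis with a backward error at the level of the high precision arithmetic and a bound on the number of steps.

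We answer the question in the negative by changing the solver on line 5. The new solver, RB-FOM, is a rounded-basis variant of the full orthogonalization method (FOM) [15]. Theorem 3.1 shows that, for a numerically nonsingular matrix, its attainable backward error is independent of the basis precision. The errors in the basis act as a *relative* perturbation of the matrix, which can delay convergence but cannot move a small singular value to zero. Theorem 3.4 shows that one byte per entry is enough, with high probability, in every dimension. Theorem 4.1 gives the convergence condition and the number of inner steps for the resulting six-precision algorithm, which we call FOM-IR6.

The saving concerns storage only. The arithmetic precisions must still satisfy a condition like (1.1), and each step requires three products, one with $\widetilde A^T$. All our results are theoretical, and we report no experiments.

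Section 2 collects notation and two facts about GMRES. We analyze RB-FOM in section 3 and FOM-IR6 in section 4. Section 5 examines the cost and gives a lower bound on the storage, and section 6 concludes.

## 2. Preliminaries on GMRES.

We work in the standard model of floating-point arithmetic [12, sect. 2.2], without overflow or underflow. Computed quantities wear a hat, and $\gamma_k^p=ku_p/(1-ku_p)$, with analogous notation for the other precisions. Unsubscripted norms are 2-norms, singular values $\sigma_j$ are in decreasing order, and $Z^+$ is the pseudoinverse of $Z$. We write

$$
\operatorname{cond}(A)=\big\||A^{-1}||A|\big\|,\qquad \operatorname{cond}(A,x)=\big\||A^{-1}||A||x|\big\|/\|x\| .
$$

For a system $Bd=s$ and a given bound $\beta\ge\|B\|$, we measure the backward error by

$$
\eta(d)=\frac{\|s-Bd\|}{\beta\|d\|+\|s\|}.
$$

Thus $d$ solves $(B+\Delta B)d=s+\Delta s$ with $\|\Delta B\|\le\eta(d)\beta$ and $\|\Delta s\|\le\eta(d)\|s\|$ [12, Thm. 7.1]. The relative residual of exact GMRES after $k$ steps is

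$$
\omega_k(B,s)=\min_{d\in\mathcal K_k(B,s)}\|s-Bd\|/\|s\|,\qquad \mathcal K_k(B,s)=\operatorname{span}(s,Bs,\dots,B^{k-1}s).
$$

If GMRES stores $v_{j+1}+\xi$ in place of the Arnoldi vector $v_{j+1}$, the Arnoldi relation acquires the defect $h_{j+1,j}\xi$, which can be of order $u_b\|B\|$. The effect is visible already for

$$
B=\begin{bmatrix}1&1\\1&1+\lambda\end{bmatrix},\qquad s=e_1,\qquad 0<\lambda\ll u_b .
$$

Run two steps of MGS-GMRES exactly, except that the second basis vector is stored as $ae_2$ with $a=1+u_b$, an error that the standard model allows. Then $h_{32}=a(1+\lambda)(a^2-1)\ge2au_b$, and the least squares solution $y$ satisfies $h_{32}|y_2|\le1$. The second component of the result is therefore at most $1/(2u_b)$ in modulus, whereas that of $B^{-1}s$ is $-1/\lambda$. Storage errors alone have destroyed the correction.

We will bound iteration counts with the following variant of a result of Moret [14], whose determinant argument we follow.

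**Lemma 2.1.** *For nonsingular $C\in\mathbb R^{n\times n}$, $s\ne0$, and $k\le n$,*

$$
\omega_k(C,s)\le\prod_{j=1}^k\sigma_j(I-C^{-1}).
$$

*Proof.* If the Arnoldi process breaks down within $k$ steps then $\omega_k=0$. Otherwise $CQ_k=Q_{k+1}\bar H$, where $Q_{k+1}$ has orthonormal columns, the first being $s/\|s\|$, and $\bar H$ is Hessenberg. Let $\operatorname{vol}(X)=\det(X^TX)^{1/2}$. Since $\omega_k$ is the distance from $e_1$ to the range of $\bar H$,

$$
\omega_k\operatorname{vol}(\bar H)=|\det[e_1,\bar H]|=\prod_{j=1}^k h_{j+1,j}.
$$

Let $\bar I$ hold the first $k$ columns of the identity of order $k+1$. The last $k$ rows of $\bar H-\bar I$ form a triangular matrix with diagonal entries $h_{j+1,j}$. Hence

$$
\prod_{j=1}^k h_{j+1,j}\le\operatorname{vol}(\bar H-\bar I)=\operatorname{vol}\big((I-C^{-1})CQ_k\big)\le\operatorname{vol}(\bar H)\prod_{j=1}^k\sigma_j(I-C^{-1}). \qquad\blacksquare
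$$

## 3. Error analysis of RB-FOM.

We state the algorithm and its properties in section 3.1 and prove them in section 3.2, under an abstract assumption on the storage errors. Section 3.3 verifies this assumption for two formats.

### 3.1. RB-FOM with arbitrary matrix–vector products.

Algorithm 3.1 solves $Bd=s$ with stored vectors $Z_j=[z_1,\dots,z_j]$. It forms the Galerkin residual for the range of $Z_j$, rounds it, and appends it to the basis. No Arnoldi relation is used, because the projected matrix and the residual are both computed from the vectors actually stored.

Put $G_j=[s,\,-BZ_j]$, a matrix that is never formed. We write the Galerkin condition in the homogeneous form $Z_j^TG_jt_j=0$, $\|t_j\|=1$, so that a singular projected matrix causes no breakdown. Without rounding errors, the vectors $z_j$ would be the Arnoldi vectors up to sign.

---
**Algorithm 3.1** Rounded-basis FOM (RB-FOM)

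**Input:** $B$, $s$, a bound $\beta\ge\|B\|$, a tolerance $\tau$, and a step limit $K$.

1. Let $Z_0$ and $H_0$ be empty and $t_0=1$.
2. **for** $j=0,\dots,K$ **do**
3. &emsp; With $t_j=[\alpha_j;\,y_j]$, compute $p_j=Z_jy_j$, $w_j=\alpha_js-Bp_j$, and $\nu_j=\|w_j\|$.
4. &emsp; **if** $\nu_j\le\tau\beta$ **then return** $d=p_j/\alpha_j$.
5. &emsp; Compute $v_{j+1}=w_j/\nu_j$. **If** $j=K$ **then** report failure.
6. &emsp; Round $v_{j+1}$ to the storage format and store the result as $z_{j+1}$.
7. &emsp; Compute $Bz_{j+1}$ and $B^Tz_{j+1}$. Add a row and a column to $H_j$ to obtain $H_{j+1}=Z_{j+1}^TG_{j+1}$, and discard the two products.
8. &emsp; Take for $t_{j+1}$ the last column of the orthogonal factor in a Householder QR factorization of $H_{j+1}^T$.
9. **end for**

---

Following [4, Thm. 3.1], we assume of the products only that

$$
\|\mathrm{fl}(Bv)-Bv\|\le\epsilon_p\beta\|v\|,\qquad \|\mathrm{fl}(B^Tv)-B^Tv\|\le\epsilon_p\beta\|v\|. \tag{3.1}
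$$

The other operations, apart from line 6, are in precision $u_g$. Each reading of an entry of $Z_j$ may also incur a relative error of order $u_g$. All these errors are measured by

$$
\epsilon=c_0\big(K^{1/2}\epsilon_p+K^{3/2}nu_g\big), \tag{3.2}
$$

where $c_0\ge2$ is the absolute constant of Lemma 3.2 below.

The storage errors are $\xi_j=z_j-\widehat v_j$. Let $\Xi_j=[\xi_1,\dots,\xi_j]$, and let $N_j$ be the strictly upper triangular part of $Z_j^T\Xi_j$. For $\delta\le7/32$, we call the storage errors *$\delta$-admissible* if, for every stored vector $z_j$,

$$
\|\xi_j\|\le\tfrac1{16},\qquad \|\Xi_j\|\le\delta,\qquad\text{and}\qquad \|N_j+N_j^T\|\le\tfrac12\ \text{ whenever }\ \|Z_{j-1}\|\le\tfrac32 . \tag{3.3}
$$

These requirements do not involve the conditioning of $B$.

**Theorem 3.1.** *Let Algorithm 3.1 be applied to $Bd=s$, where $B\in\mathbb R^{n\times n}$, $\|B\|\le\beta$, $\beta/2\le\|s\|\le\beta$, and $1\le K\le n$. Assume that (3.1) holds, that the storage errors are $\delta$-admissible, and that*

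$$
64(K+1)^{1/2}\epsilon\le\tau<\frac{\sigma_{\min}(B)}{4\beta}. \tag{3.4}
$$

*Define $\theta=2(K+1)^{1/2}\epsilon/\tau\le1/32$ and $\zeta=2(\delta+\theta)\le1/2$.*

*(i) If the test on line 4 succeeds, then $\widehat\alpha_j\neq0$ and the computed solution satisfies $\eta(\widehat d)\le3\tau$.*

*(ii) If the test fails at steps $0,\dots,k$, then there is a matrix $\Gamma$ with $\|\Gamma\|\le\zeta$ such that*

$$
\omega_k\big(B(I-\Gamma)^{-1},s\big)\ge\frac{\tau}{5(k+1)^{1/2}} .
$$

*(iii) Let $\mu_j=\sigma_j(I-B^{-1})$ and $k\le K$. The algorithm returns by step $k$ if $k=n$ or if*

$$
\prod_{j=1}^k\big(\zeta+(1+\zeta)\mu_j\big)<\frac{\tau}{5(k+1)^{1/2}} . \tag{3.5}
$$

The assumption on $\|s\|$ can be met by scaling $s$ by a power of 2. The upper bound in (3.4) is a numerical nonsingularity condition like [4, Eq. (3.3)]. With the smallest admissible $\tau$, the backward error is $O(K\epsilon_p+K^2nu_g)$, whatever the value of $\delta$. The storage errors enter only the number of steps, through $\zeta$.

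### 3.2. Proof of the main theorem.

We proceed in three stages. We bound the errors made within one step, show that the basis stays well conditioned until the test succeeds, and then compare the algorithm with exact GMRES. Note that (3.4) implies $\tau<1/4$, $\epsilon\le\tau/64$, and $\epsilon\le1/256$.

**Lemma 3.2.** *There is an absolute constant $c_0\ge2$ with the following property. If $\epsilon\le1/256$, $j\le K\le n$, $\|s\|\le\beta$, and $\|Z_j\|\le3/2$, then the quantities computed for step $j$ satisfy*

$$
\big|\|\widehat t_j\|-1\big|\le\epsilon,\qquad \|Z_j^TG_j\widehat t_j\|\le\epsilon\beta, \tag{3.6a}
$$

$$
\|\widehat w_j-G_j\widehat t_j\|\le\epsilon\beta,\qquad \|\widehat\alpha_j\widehat d-Z_j\widehat y_j\|\le\epsilon, \tag{3.6b}
$$

$$
\big|\widehat\nu_j-\|\widehat w_j\|\big|\le\epsilon\|\widehat w_j\|,\qquad \|\widehat v_{j+1}-\widehat w_j/\widehat\nu_j\|\le\epsilon . \tag{3.6c}
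$$

*The bounds (3.6c) do not require the assumption on $Z_j$, and they imply $|\|\widehat v_{j+1}\|-1|\le3\epsilon$.*

*Proof.* All constants hidden by $O(\cdot)$ are absolute. We have $\|Z_j\|_F\le\frac32K^{1/2}$ and $\|G_j\|\le2\beta$.

Let the columns of $F$ and $F'$ be the errors in the products $Bz_l$ and $B^Tz_l$, $l\le j$. By (3.1), both matrices have Frobenius norm at most $\epsilon_p\beta\|Z_j\|_F$. The errors that they cause in $H_j$ are, up to sign, distinct entries of $Z_j^TF$ and $F'^TZ_j$. Each of the $j(j+1)$ inner products adds an error $O(nu_g\beta)$. Therefore

$$
\|\widehat H_j-Z_j^TG_j\|_F=O\big(K^{1/2}\epsilon_p+Knu_g\big)\beta,\qquad \|\widehat H_j\|_F=O(K^{1/2}\beta).
$$

By the backward stability of Householder QR factorization [12, Lem. 19.3, Thm. 19.4], $\widehat t_j$ is within $O(K^2u_g)$ of a unit null vector of a matrix that is within $O(K^2u_g)\|\widehat H_j\|_F$ of $\widehat H_j$. Since $K\le n$, this gives (3.6a).

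Next, $\|\widehat p_j-Z_j\widehat y_j\|=O(K^{3/2}u_g)$ [12, sect. 3.5]. The product with $B$, the subtraction, and the division by $\widehat\alpha_j$ then give (3.6b). Finally, the norm and the normalization are computed with relative errors $O(nu_g)$, which gives (3.6c). ∎

For each step $j$ at which the test fails, define

$$
\dot v_{j+1}=G_j\widehat t_j/\widehat\nu_j,\qquad \dot V_{j+1}=[\dot v_1,\dots,\dot v_{j+1}].
$$

These vectors lie exactly in the range of $G_j$. They play the role of the second basis of flexible GMRES, but they are never stored.

**Lemma 3.3.** *Under the assumptions of Theorem 3.1, suppose that the test fails at steps $0,\dots,j-1$, where $1\le j\le K+1$. Let $W$ be either $[Z_{j-1},\widehat v_j]$ or, if $j\le K$, the matrix $Z_j$. Then the eigenvalues of $W^TW$ lie in $[1/4,9/4]$, and $\|W-\dot V_j\|\le\delta+\theta\le1/4$.*

*Proof.* The first choice of $W$ is the second with $\xi_j=0$, which preserves (3.3). We therefore denote both by $Z_j$.

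By induction we may assume $\|Z_{j-1}\|\le3/2$, so Lemma 3.2 applies to steps $0,\dots,j-1$. For $l\le j$ we have $\widehat\nu_{l-1}>\tau\beta$, and (3.6) gives

$$
\|\widehat v_l-\dot v_l\|\le\epsilon+\frac\epsilon\tau\le\frac{2\epsilon}\tau,\qquad \|Z_{l-1}^T\widehat v_l\|\le\frac\epsilon\tau+\frac32\cdot\frac{2\epsilon}\tau=\frac{4\epsilon}\tau . \tag{3.7}
$$

The first bound yields $\|Z_j-\dot V_j\|\le\|\Xi_j\|+2j^{1/2}\epsilon/\tau\le\delta+\theta$.

For $i<l$ we have $z_i^Tz_l=z_i^T\xi_l+z_i^T\widehat v_l$. Hence

$$
Z_j^TZ_j=\operatorname{diag}(\|z_l\|^2)+(N_j+N_j^T)+(S+S^T),
$$

where $S$ is strictly upper triangular with entries $z_i^T\widehat v_l$. By (3.7), $\|S\|_F\le2\theta$, so $\|S+S^T\|\le2\sqrt2\,\theta<0.09$. Since $|\|z_l\|-1|\le1/16+3\epsilon$, the diagonal entries lie in $[0.85,1.16]$. Together with (3.3), these bounds place the eigenvalues in $[0.26,1.75]$. ∎

*Proof of Theorem 3.1.* (i) Let the test first succeed at step $j$, and drop this index. By Lemma 3.3, $\|Z\|\le3/2$ and $\|Z\widehat y\|\ge\|\widehat y\|/2$. By (3.6),

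$$
\|\widehat\alpha s-BZ\widehat y\|\le\Big(\frac{\tau}{1-\epsilon}+\epsilon\Big)\beta\le1.02\,\tau\beta .
$$

If $\widehat\alpha$ were zero, the left side would be at least $\sigma_{\min}(B)(1-\epsilon)/2>2(1-\epsilon)\tau\beta$, a contradiction. Using (3.6b) and $\|s\|\ge\beta/2$, we obtain

$$
|\widehat\alpha|\,\|s-B\widehat d\|\le1.02\,\tau\beta+\epsilon\beta\le1.04\,\tau\beta,
$$

$$
|\widehat\alpha|\big(\beta\|\widehat d\|+\|s\|\big)\ge\beta\Big(\frac{\|\widehat y\|+|\widehat\alpha|}{2}-\epsilon\Big)\ge0.49\,\beta .
$$

The quotient of these bounds is less than $3\tau$.

(ii) Let $T$ be the upper triangular matrix of order $k+1$ whose columns are $\widehat t_0,\dots,\widehat t_k$, padded with zeros. By the definition of the $\dot v_j$,

$$
G_kT=\dot V_{k+1}\operatorname{diag}(\widehat\nu_0,\dots,\widehat\nu_k). \tag{3.8}
$$

Lemma 3.3 with $W=[Z_k,\widehat v_{k+1}]$ shows that $\|\dot V_{k+1}g\|\ge\|g\|/4$ for all $g$. The right side of (3.8) thus has full column rank, and $T$ is nonsingular. Moreover $\|T\|\le\|T\|_F\le(1+\epsilon)(k+1)^{1/2}$. Writing an arbitrary vector as $t=Tg$, we find

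$$
\|G_kt\|\ge\frac{\tau\beta}{4}\|g\|\ge\frac{\tau\beta}{5(k+1)^{1/2}}\|t\| .
$$

Taking $t=[1;\,y]$ gives

$$
\min_y\|s-BZ_ky\|\ge\frac{\tau\|s\|}{5(k+1)^{1/2}} . \tag{3.9}
$$

Now set $\Gamma=(Z_k-\dot V_k)Z_k^+$ and $C=B(I-\Gamma)^{-1}$. Lemma 3.3 gives $\|\Gamma\|\le2(\delta+\theta)=\zeta$. Since $(I-\Gamma)Z_k=\dot V_k$, we have $BZ_k=C\dot V_k$. As $T$ is triangular and nonsingular, (3.8) shows that, for $j\le k$,

$$
\operatorname{range}(\dot V_{j+1})=\operatorname{range}(G_j)=\operatorname{span}(s)+C\operatorname{range}(\dot V_j).
$$

By induction, $\operatorname{range}(\dot V_k)=\mathcal K_k(C,s)$. The left side of (3.9) therefore equals $\omega_k(C,s)\|s\|$.

(iii) Suppose that the test fails at steps $0,\dots,k$, and take $C$ as in (ii). From

$$
I-C^{-1}=(I-\Gamma)(I-B^{-1})+\Gamma
$$

we get $\sigma_j(I-C^{-1})\le\zeta+(1+\zeta)\mu_j$. If (3.5) holds, Lemma 2.1 contradicts (ii). If $k=n$, then $\omega_k(C,s)=0$ contradicts (ii). ∎

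The factor $(k+1)^{1/2}$ in (3.9) is the one that Chen and Meurant [9] found between the GMRES residual and the best FOM residual in exact arithmetic.

### 3.3. Admissible storage formats.

An ordinary floating-point format is admissible for a limited number of steps. To remove this limit we use a fixed-point format with stochastic rounding, of the kind used to compress gradients in [3].

Let $\ell\ge8$ be an integer and $h=2^{4-\ell}$. In the *$\ell$-bit format*, each entry of $\widehat v_j$ is rounded to one of the two neighboring multiples of $hn^{-1/2}$. The choices are independent, with probabilities that make the mean error zero.

**Theorem 3.4.** *Let $K\le n$ and $\epsilon\le1/256$.*

*(i) Rounding to a floating-point format with $u_b\le1/20$ and $K^{1/2}u_b\le1/5$ is $\delta$-admissible with $\delta=1.02K^{1/2}u_b$.*

*(ii) In the $\ell$-bit format, every $z_j$ can be stored in at most $\ell n$ bits. With probability at least $1-3e^{-n}$, the storage errors of a run of Algorithm 3.1 are $\delta$-admissible with $\delta=7h/2$.*

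*Proof.* By Lemma 3.2, $\|\widehat v_j\|\le1.02$.

(i) We have $\|\xi_j\|\le1.02u_b\le1/16$ and $\|\Xi_j\|_F\le\delta<7/32$. If $\|Z_{j-1}\|\le3/2$, then

$$
\|N_j+N_j^T\|\le\sqrt2\,\|N_j\|_F\le\tfrac32\sqrt2\,\|\Xi_j\|_F<\tfrac12 .
$$

(ii) Each entry changes by less than $hn^{-1/2}$, so $\|\xi_j\|\le h\le1/16$.

To store $z_j$, write the modulus of its $i$th entry as $hn^{-1/2}(2^{\ell-4}a_i+a_i')$, with integers $a_i\ge0$ and $0\le a_i'<2^{\ell-4}$. We use one bit for the sign, $\ell-4$ bits for $a_i'$, and $a_i+1$ bits for $a_i$ in unary. Since

$$
\sum_ia_i\le n^{1/2}\|z_j\|_1\le n\|z_j\|\le2n,
$$

the total is at most $\ell n$ bits.

Put $\xi_l=0$ if $z_l$ is never formed. Conditionally on the earlier roundings, the entries of $\xi_l$ are independent, have mean zero, and lie in intervals of length $hn^{-1/2}$. Let $g_l$ be vectors determined by the roundings that precede $\xi_l$, with $\|g_l\|\le b_l$ for constants $b_l$. The Azuma–Hoeffding inequality gives, for $\lambda>0$,

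$$
\Pr\Big(\sum_{l=1}^Kg_l^T\xi_l\ge\lambda\Big)\le\exp\Big(-\frac{2n\lambda^2}{h^2\sum_lb_l^2}\Big). \tag{3.10}
$$

The unit sphere in $\mathbb R^p$ has a $1/4$-net with at most $9^p$ points. The norm of a matrix $X$ is at most twice the maximum of $x^TXy$ over two such nets. If $X$ is symmetric, it is at most twice the maximum of $|x^TXx|$ over one net [18, sects. 4.2 and 4.4].

Apply (3.10) with $g_l=y_lx$ and $\lambda=7h/4$. A union bound gives

$$
\Pr\big(\|\Xi_K\|>7h/2\big)\le81^ne^{-49n/8}\le e^{-n}.
$$

Next, let $N$ be the strictly upper triangular matrix of order $K$ whose $l$th column starts with $Z_{l-1}^T\xi_l$ if $z_l$ is formed and $\|Z_{l-1}\|\le3/2$, and is zero otherwise. For a unit vector $x$ we have $x^TNx=\sum_lg_l^T\xi_l$, where $g_l$ is either $x_lZ_{l-1}x_{1:l-1}$ or zero, so that $\|g_l\|\le\frac32|x_l|$. With $\lambda=2h$, (3.10) gives

$$
\Pr\big(\|N+N^T\|>8h\big)\le2\cdot9^ne^{-32n/9}\le2e^{-n}.
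$$

If $\|Z_{j-1}\|\le3/2$, then $N_j$ is a leading principal submatrix of $N$. Since $8h\le1/2$ and $7h/2\le7/32$, (3.3) holds outside these two events. ∎

Part (i) allows a bfloat16 basis for up to 2600 steps, with no randomness. Part (ii) with $\ell=8$ allows one byte per entry for any $n$ and any $K\le n$.

## 4. Error analysis of FOM-IR6.

We now use RB-FOM on line 5 of Algorithm 1.1, after scaling $\widehat s_i$ by a power of 2. Row permutations are absorbed in $A$. We assume that $M=A+E$ is nonsingular, that $u_p\le u_f$, and that $u_r\le u$. If a computed residual vanishes, we take the correction to be zero.

### 4.1. Convergence conditions.

We first verify (3.1) for $B=\widetilde A$. A product with $\widetilde A$ or $\widetilde A^T$ consists of two triangular solves and a product with $A$ or $A^T$. By [12, sect. 3.5 and Thm. 8.5], the computed result is the exact product with $(M+\Delta M)^{-1}(A+\Delta A)$ or with its transpose, where

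$$
|\Delta M|\le\gamma^p_{2n+2}|\widehat L||\widehat U|,\qquad|\Delta A|\le\gamma^p_{2n+2}|A| .
$$

These bounds include the conversions to precision $u_p$. Define

$$
\chi=(1+n^{1/2})\,\gamma^p_{2n+2}\,\|M^{-1}\|\,\big\||\widehat L||\widehat U|\big\| ,
$$

and suppose that $\chi\le1/2$. Then $\|(M+\Delta M)^{-1}\|\le2\|M^{-1}\|$. We also have $\||A|\|\le n^{1/2}\|M\|\|\widetilde A\|$ and

$$
(M+\Delta M)^{-1}(A+\Delta A)-\widetilde A=(M+\Delta M)^{-1}(\Delta A-\Delta M\widetilde A).
$$

The norm of this difference is thus at most $2\chi\|\widetilde A\|$, and (3.1) holds with $\epsilon_p=2\chi$.

In the same way, $s_i=M^{-1}\widehat r_i$ is computed with relative error at most $2\chi$. After conversion to precision $u_g$,

$$
\|\widehat s_i-s_i\|\le\epsilon\|s_i\|. \tag{4.1}
$$

Finally, $I-\widetilde A^{-1}=-A^{-1}E$, so the quantities in (3.5) satisfy

$$
\mu_j=\sigma_j(A^{-1}E)\le\frac{\|E\|}{\sigma_{n+1-j}(A)} . \tag{4.2}
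$$

Higham and Mary [13] used this connection between the factorization error and the small singular values of $A$ to build low-rank preconditioners. Here it controls the number of steps.

**Theorem 4.1.** *Let $\beta\ge\max(1,\|\widetilde A\|)$ and $\widetilde\kappa=\beta\|\widetilde A^{-1}\|$. Define $\epsilon$ by (3.2) with $\epsilon_p=2\chi$ and $1\le K\le n$, and assume that*

$$
64(K+1)^{1/2}\epsilon\le\tau\le\frac1{16\,\widetilde\kappa}. \tag{4.3}
$$

*Assume that the storage errors of the $i$th inner solve are $\delta$-admissible, and that either $K=n$ or (3.5) holds for some $k\le K$. Then this solve returns, by step $k$ in the second case, and*

$$
(1-u)\|x-\widehat x_{i+1}\|\le\big(8\tau\widetilde\kappa+2\gamma^r_{n+1}\operatorname{cond}(A)\big)\|x-\widehat x_i\|+\big(4\gamma^r_{n+1}\operatorname{cond}(A,x)+u\big)\|x\| . \tag{4.4}
$$

*Proof.* Condition (4.3) implies (3.4) and $\chi\le1/2$, so Theorem 3.1 applies and $\eta(\widehat d_i)\le3\tau$. Let $d'=\widetilde A^{-1}\widehat s_i$. Since $\|\widehat s_i\|\le\beta\|d'\|$, we have $\|\widehat d_i-d'\|\le3\tau\widetilde\kappa(\|\widehat d_i\|+\|d'\|)$. Hence

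$$
\|\widehat d_i-d'\|\le\frac{6\tau\widetilde\kappa}{1-3\tau\widetilde\kappa}\|d'\|\le7.4\,\tau\widetilde\kappa\|d'\| . \tag{4.5}
$$

Let $d_i=A^{-1}\widehat r_i$. By (4.1), $\|d'-d_i\|\le\epsilon\widetilde\kappa\|d_i\|\le\tau\widetilde\kappa\|d_i\|/64$. It follows that $\|\widehat d_i-d_i\|\le8\tau\widetilde\kappa\|d_i\|$, where $8\tau\widetilde\kappa\le1/2$.

The rest is the usual argument for iterative refinement [8]. Put $e_i=x-\widehat x_i$. Then $d_i=e_i+A^{-1}\Delta r$, where $|\Delta r|\le\gamma^r_{n+1}(2|A||x|+|A||e_i|)$. Also,

$$
e_{i+1}=(d_i-\widehat d_i)-A^{-1}\Delta r-\Delta x,\qquad\|\Delta x\|\le u\big(\|x\|+\|e_{i+1}\|\big).
$$

Taking norms gives (4.4). ∎

The limiting accuracy in (4.4) is the same as for GMRES-IR5. Take $\beta$ of order $\|\widetilde A\|$ and omit factors that depend on $n$, $K$, and the growth factor. A tolerance satisfying (4.3) then exists when

$$
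\big(u_g+u_p\kappa(M)\big)\,\kappa(\widetilde A)\ll1 . \tag{4.6}
$$

This is (1.1), except that we keep $\kappa(M)$ where [4] estimates the conditioning of the factors by $\kappa(A)$. The parameter $u_g$ now refers to arithmetic alone, and the basis precision is absent.

A bound of $n$ steps would say little about memory, so we make (3.5) explicit for the smallest format.

**Corollary 4.2.** *Let $\beta$, $\widetilde\kappa$, and $\epsilon$ be as in Theorem 4.1, and suppose that at most $m$ singular values of $A$ are smaller than $6\|E\|$. Use the 8-bit format with*

$$
K=\min\big(n,\ \lceil6(m+1)\log_2(1/\tau)\rceil\big),
$$

*and assume (4.3). Then, with probability at least $1-3e^{-n}$, a given inner solve returns within $K$ steps, its basis occupies at most $nK$ bytes, and (4.4) holds.*

*Proof.* By Theorems 3.4 and 4.1, it suffices to verify (3.5) for $k=K<n$, and we may replace $\zeta$ by $1/2$.

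For $j>m$, (4.2) gives $\mu_j\le1/6$, so the $j$th factor is at most $3/4$. For $j\le m$ we have $\mu_j\le1+\|\widetilde A^{-1}\|\le2\widetilde\kappa\le1/(8\tau)$, so the factor is at most $1/\tau$. It remains to check that

$$
5(k+1)^{1/2}(3/4)^{k-m}<\tau^{m+1}.
$$

Put $L=(m+1)\log_2(1/\tau)$. Since $\tau\le1/16$, we have $L\ge4$ and $m\le L/4$, and hence $(k-m)\log_2(4/3)\ge2.38L$. The required inequality follows from

$$
1.38L>\log_25+\tfrac12\log_2(6L+2),
$$

which holds for all $L\ge4$. ∎

### 4.2. Identifying meaningful basis precisions.

Amestoy et al. call a combination of precisions meaningful if lowering any one of them would degrade the convergence condition or the limiting accuracy. Our analysis leads to three observations.

- *More than one byte per entry is not meaningful in this sense.* With $K=n$, neither (4.3) nor (4.4) changes when $\ell$ increases from 8. Additional bits serve only to improve the bound on the number of steps.

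- *There is little reason to store the basis more accurately than the factorization.* Let $\bar\mu_j$ be the right side of (4.2), so that $\bar\mu_j\ge\|E\|/\|A\|$. Lemma 2.1 bounds the residual of exact GMRES by $\prod_j\bar\mu_j$. If $\delta$ and $\theta$ are small enough that $\zeta\le\|E\|/\|A\|$, each factor in (3.5) is at most $2.5\bar\mu_j$. The two a priori bounds then differ by at most this constant per step.

- *The precision $u_g$ can be raised without enlarging the basis.* Only a fixed number of vectors and the projected problem are held in this precision.

Table 4.1 illustrates the gain. It uses the simplifications of [4]: constants are dropped, $\kappa(M)$ is replaced by $\kappa(A)$, and $\kappa(\widetilde A)$ by $1+u_f^2\kappa(A)^2$. Its entries can then be read from [4, Table 3.3], and they are indicative rather than rigorous.

**Table 4.1.** *Bounds on $\kappa(A)$ for convergence of the forward error.*

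| $u_f$ | $u_p$ | GMRES-IR5, $u_g=$ bfloat16 (16 bits per entry) | FOM-IR6, $u_g=$ fp64 (8 bits per entry) |
|---|---|---|---|
| bfloat16 | fp64 | $4\times10^3$ | $8\times10^6$ |
| bfloat16 | fp128 | $4\times10^3$ | $2\times10^{10}$ |
| fp16 | fp64 | $3\times10^4$ | $3\times10^7$ |
| fp16 | fp128 | $3\times10^4$ | $2\times10^{11}$ |
| fp32 | fp64 | $3\times10^8$ | $1\times10^{10}$ |
| fp32 | fp128 | $3\times10^8$ | $2\times10^{15}$ |

## 5. Discussion on the complexity of FOM-IR6.

A solve of $k$ steps requires $3k$ preconditioned products and about $3nk^2$ flops with the basis, against $k$ products and $2nk^2$ flops for MGS-GMRES. The projected problems cost $O(k^4)$ flops as written. Any way of updating them that satisfies (3.6a) may be used instead. In the $\ell$-bit format the solver holds $\ell nk$ bits for the basis and $O(n+k^2)$ numbers in higher precision. It is therefore of interest when $k\ll n$ and memory is the limiting resource. For a general matrix, RB-FOM may take many more steps than GMRES, since Theorem 3.1(ii) compares it with GMRES on a perturbed matrix.

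Under the assumptions of Corollary 4.2, the basis takes $O(n(m+1)\log(1/\tau))$ bits. This is the size of $O(m+1)$ vectors held to accuracy $\tau$. Consider $m=1$ and $\tau$ of order $1/\widetilde\kappa$. Lemma 2.1 then bounds the number of GMRES steps by $O(\log\widetilde\kappa)$, and (1.1) asks for at least about $\log_2\widetilde\kappa$ bits per entry. These two bounds give $O(n\log^2\widetilde\kappa)$ bits for GMRES-IR5, whereas FOM-IR6 needs $O(n\log\widetilde\kappa)$.

A covering argument shows that this order cannot be improved by a solver of the same kind.

**Theorem 5.1.** *Let $\|B\|\le\beta$, $\sigma_{n-m}(B)\ge1/2$, $\tau\beta\|B^{-1}\|\le1/16$, and $k+m<n$. Fix a rule that decodes each string of $\mathcal S$ bits into $k$ vectors. Suppose that, for every $s\neq0$, some string gives vectors whose span contains a $d$ with $\eta(d)\le3\tau$. Then*

$$
\mathcal S\ge(n-k-m)\log_2\frac1{15\tau\beta}-\frac n2 .
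$$

*Proof.* Take $d_*\ne0$ with $\|d_*\|\le1$, put $s=Bd_*$, and let $d$ be as in the hypothesis. The argument for (4.5) gives $\|d\|\le3/2$, so $\|B(d-d_*)\|\le7.5\tau\beta$.

Let $\mathcal N$ be spanned by the right singular vectors of $B$ for its $m$ smallest singular values. Then $d-d_*$ is within $\lambda=15\tau\beta$ of $\mathcal N$. Adding $\mathcal N$ to each decoded span, and enlarging the sum if necessary, we obtain at most $2^{\mathcal S}$ subspaces of dimension $p=k+m$ whose $\lambda$-neighborhoods cover the unit ball.

The part of the ball in one such neighborhood lies in the product of a unit ball of dimension $p$ and a ball of radius $\lambda$ and dimension $n-p$. The product of two unit balls lies in a ball of radius $\sqrt2$. Each neighborhood therefore covers at most a fraction $2^{n/2}\lambda^{n-p}$ of the volume, and so $2^{\mathcal S}2^{n/2}\lambda^{n-p}\ge1$. ∎

Theorem 5.1 applies in the setting of Corollary 4.2. Indeed, $\sigma_{n-m}(\widetilde A)\ge1/(1+\mu_{m+1})\ge6/7$, and the proof of Theorem 3.1(i) also covers the unrounded combination $Z\widehat y/\widehat\alpha$. If $m$ and $\beta$ are bounded, $K+m\le n/2$, and $\tau$ is small enough, the upper and lower bounds are both of order $n\log(1/\tau)$. When $m$ grows, a gap of a factor $m+1$ remains between them.

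## 6. Conclusions.

The convergence condition of GMRES-IR5 ties the precision of the Krylov basis to the condition number of the preconditioned matrix. We have shown that this link can be removed by changing the inner solver. When the projected matrix and the residual are computed from the stored vectors, the storage errors become a relative perturbation of the matrix, and they no longer limit the backward error.

With three products per step and arithmetic precisions that satisfy (4.3), a basis of one byte per entry gives, with high probability, the limiting accuracy of GMRES-IR5 under a convergence condition of the same form. The number of inner steps is bounded in terms of the small singular values of $A$ and the factorization error.

We leave open whether the products with the transpose can be avoided at a comparable cost, and whether the factor $m+1$ in the storage bound is necessary. The practical value of the method, whose constants we have not tried to optimize, remains to be assessed by experiment.

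## REFERENCES

[1] E. Agullo, F. Cappello, S. Di, L. Giraud, X. Liang, and N. Schenkels, *Exploring variable accuracy storage through lossy compression techniques in numerical linear algebra: A first application to flexible GMRES*, Research Report RR-9342, Inria, 2020.

[2] J. I. Aliaga, H. Anzt, T. Grützmacher, E. S. Quintana-Ortí, and A. E. Tomás, *Compressed basis GMRES on high-performance graphics processing units*, Int. J. High Perform. Comput. Appl., 37 (2023), pp. 82–100.

[3] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, *QSGD: Communication-efficient SGD via gradient quantization and encoding*, in Advances in Neural Information Processing Systems 30, 2017.

[4] P. Amestoy, A. Buttari, N. J. Higham, J.-Y. L'Excellent, T. Mary, and B. Vieublé, *Five-precision GMRES-based iterative refinement*, SIAM J. Matrix Anal. Appl., 45 (2024), pp. 529–552. Numbering refers to the version of November 1, 2023.

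[5] A. Buttari, N. J. Higham, T. Mary, and B. Vieublé, *A modular framework for the backward error analysis of GMRES*, preprint, 2024.

[6] A. Buttari, X. Liu, T. Mary, and B. Vieublé, *Mixed precision strategies for preconditioned GMRES: A comprehensive analysis*, preprint, 2025.

[7] E. Carson and I. Daužickaitė, *The stability of split-preconditioned FGMRES in four precisions*, Electron. Trans. Numer. Anal., 60 (2024), pp. 40–58.

[8] E. Carson and N. J. Higham, *Accelerating the solution of linear systems by iterative refinement in three precisions*, SIAM J. Sci. Comput., 40 (2018), pp. A817–A847.

[9] T. Chen and G. Meurant, *Near-optimal convergence of the full orthogonalization method*, arXiv:2403.07259, 2024.

[10] H. Dachsel and H. Lischka, *An efficient data compression method for the Davidson subspace diagonalization scheme*, Theor. Chim. Acta, 92 (1995), pp. 339–349.

[11] S. Güttel and L. Nyman, *Flexible GMRES converges in two phases*, arXiv:2604.27971, 2026.

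[12] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, second ed., SIAM, Philadelphia, 2002.

[13] N. J. Higham and T. Mary, *A new preconditioner that exploits low-rank approximations to factorization error*, SIAM J. Sci. Comput., 41 (2019), pp. A59–A82.

[14] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., 34 (1997), pp. 513–516.

[15] Y. Saad, *Krylov subspace methods for solving large unsymmetric linear systems*, Math. Comp., 37 (1981), pp. 105–126.

[16] Y. Saad, *A flexible inner-outer preconditioned GMRES algorithm*, SIAM J. Sci. Comput., 14 (1993), pp. 461–469.

[17] R. Shepard, *A data compression method applicable to first-order convergent iterative procedures*, J. Comput. Chem., 11 (1990), pp. 45–57.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.
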